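# Unbiased Judges Can Stall Stepwise Guided Policy Optimization: A Tower Lower Bound on a Tabular Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepwise Guided Policy Optimization (SGPO) rewards an incorrect response according to where a judge places its first error. Chen et al. (2025) prove that, with an exact judge, SGPO learns a two-step tabular chain faster than GRPO. They leave longer chains and noisy judges open. We show that the acceleration does not extend to all unbiased judges with bounded noise.

For every fixed group size, we construct a judge on the $H$-step chain whose position-dependent error has mean zero and is bounded independently of $H$. With this judge, population-level SGPO needs a tower of exponentials of height $\Omega(H)$ iterations to reach success probability $1/2$. A larger constant error bound raises the height to any fixed fraction of $H$ below one. For sampled updates with a fixed step size, similar judges force any prescribed number of iterated exponentials with high probability. In contrast, GRPO with no judge needs only $e^{O(H)}$ iterations. The cause is group standardization: without it, the same judges and SGPO's sigmoid reward, used in every group, give polynomial time at the population level.

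## 1 Introduction

Group Relative Policy Optimization (GRPO) trains a language model by standardizing rewards within a group of responses (Shao et al., 2024). With binary rewards, a group of incorrect responses produces no update. SGPO (Chen et al., 2025) recovers a signal from such groups by asking a judge to locate the first incorrect step and rewarding later errors more highly.

The theory of SGPO concerns a chain with two steps, two responses per group and an exact judge. There, SGPO has a higher success probability than GRPO at every iteration. Real judges misplace errors, so one would like a version for long chains under a mild noise assumption. A natural candidate is that the reported position is correct on average and never off by more than a constant number of steps. The fraction of correct reasoning is then measured without bias and to within $O(1/H)$.

We show that this assumption gives no bound on the learning time by any fixed number of exponentials. The failure occurs even though final answers are verified exactly and the correct response always has the largest reward.

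**Contribution.** All results concern the binary tabular chain with a fixed group size $G\ge2$.

1. We construct unbiased judges with bounded error for which population-level SGPO, started from the uniform policy, needs a tower of height $(1-\epsilon)H$ iterations. The error bound depends only on $G$ and $\epsilon$. The same judge works against every reward that is strictly increasing in the reported position.
2. We prove a version for sampled updates with any batch size and a fixed step size. For every fixed $r$, a constant error bound suffices to force $r$-fold exponential time with probability $1-o(1)$.

The main new ingredient is a *relay*. Bounded noise can reverse comparisons only between nearby errors, so one might expect each part of the chain to cause a bounded delay. We show that, under standardization, recovering from one delay damages the policy at the next few steps. The next delay is then exponentially longer.

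## 2 Preliminaries and Technical Background

**The reasoning chain.** We use the model of Chen et al. (2025, Section 3.2) with horizon $H$. Each step has one correct and one incorrect action, and the continuation after an error is forced. Let $z_j$ be the difference of the two logits at step $j$, and put
$$p_j=\frac1{1+e^{-z_j}},\qquad q_j=1-p_j,\qquad P_j=\prod_{i<j}p_i .$$
A response is determined by its first error $L\in\{1,\dots,H\}$, with $L=H+1$ for the correct response. Write $\mu_j=\mathbb P(L=j)$ and $R=P_{H+1}$. The *learning time* $T$ is the first iteration at which $R\ge1/2$. The uniform policy is $z=0$.

**Judges and rewards.** Given $L=j\le H$, a judge reports a random position $S\in\{1,\dots,H\}$, independently across responses. The correct response always receives $S=H+1$. The judge is *unbiased* if $\mathbb E[S\mid L]=L$. It has *error at most $D$* if $|S-L|\le D$ surely.

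The reward is $\varphi(S)$ for a strictly increasing $\varphi$. SGPO's sigmoid reward is
$$\varphi(s)=\frac1{1+\exp(-\beta((s-1)/H-\gamma))}\quad(s\le H),\qquad \varphi(H+1)=1. \tag{1}$$
In the *gated* variant, which Chen et al. use in their experiments, groups containing a correct response receive binary rewards instead. GRPO uses binary rewards in every group.

**Policy optimization.** Let $A_i$ be the standardized reward of response $i$ in its group. The variance has divisor $G$, and $A_i=0$ in a tied group. Put
$$\hat A_i=\frac{A_i}{\sqrt{G-1}},\qquad \alpha=\frac{2\eta\sqrt{G-1}}H,\qquad \psi_j(L)=q_j\mathbf 1\{L>j\}-p_j\mathbf 1\{L=j\},$$
where $\eta$ is the step size. As in Chen et al.'s analysis, there is no clipping or regularization.

The *sampled* update adds to $z_j$ the average of $\alpha\hat A_i\psi_j(L_i)$ over the responses in $N\ge1$ independent groups. The *population* update is its expectation. Writing $\Delta x=x(t+1)-x(t)$, this is
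$$\Delta z_j=\alpha q_jP_{j+1}d_j,\qquad d_j=\mathbb E[f_L\mid L>j]-f_j,\qquad f_j=\mathbb E[\hat A_1\mid L_1=j]. \tag{2}$$
For $H=G=2$, $\eta=1$ and an exact judge, (2) is the recursion they study. Throughout, $H$ is large enough that $\alpha\le1/2$.

Let $E_r$ be the $r$-fold iterate of $\exp$, and let $\operatorname{tow}(r)=E_r(1)$.

## 3 Main Results

We first construct the judge and then prove the lower bounds. The supporting lemmas are in Appendix B.

### 3.1 An Unbiased Step-wise Judge Model

Fix integers $m\ge0$ and $n_1,\dots,n_K\ge2$, and let $Q=100G^2$. Define *anchors*
$$a_0=2,\qquad a_1=m+3,\qquad a_{k+1}=a_k+n_k+2 .$$
Block $k$ consists of the steps $a_k\le j<a_{k+1}$. Block $0$ has an anchor and $m$ *seed* steps. Each block $1\le k\le K$ has an anchor, $n_k$ *traps* and one *leak*. The judge reports as follows.

| First error $j$ | Low report | High report | Probability of high report |
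|---|---|---|---|
| seed, $3\le j\le m+2$ | $1$ | $1+Q(j-1)$ | $1/Q$ |
| trap, $j=a_k+i$, $1\le i\le n_k$ | $a_k-1$ | $a_k+4i+1$ | $(i+1)/(4i+2)$ |
| leak, $j=a_{k+1}-1$ | $a_{k-1}$ | $3j-2a_{k-1}$ | $1/3$ |

All other positions, including the anchors, are reported exactly. Each row has mean $j$. The error is at most a number $D_0$ that depends only on $G$, $m$ and $\max_k n_k$. We require $a_{K+1}+D_0\le H$, so that every report is a valid position. If every $n_k$ equals $n$, the error from block $2$ onward is at most $4n+6$.

When discussing block $k$, we write
$$a=a_k,\qquad b=a_{k+1},\qquad \varepsilon=1-\mu_a,\qquad J=\prod_{a<j<b}p_j .$$
The policy is **anchored at $a$ with level $y$** if
$$z_j\ge y\ \ (j<a),\qquad z_a\le-y,\qquad a\le y^3 .$$
In that case $\varepsilon\le y^3e^{-y}$. Block $k\ge1$ is **armed at level $y$** if, in addition,
$$-2y^2\le z_j\le-y\ \ (a\le j\le a+n_k),\qquad z_{b-1}\ge-2\log y,\qquad |z_j|\le2\log y\ \ (j\ge b).$$

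A *stage* starts at a time $t_0$ when the policy is anchored at $a$. We set
$$t_1=\min\{t\ge t_0:J(t)\ge2/9\},\qquad \lambda=-z_a(t_1),\qquad y'=\sqrt{\log\lambda}. \tag{3}$$

**Remark 3.1.** When almost every response fails at $a$, a response that fails elsewhere is usually the only outlier in its group. Its advantage is then $\hat A=\operatorname{sign}(S-a)$. This has two effects.

First, failing at $a+1$ has expected advantage about $-1/3$, although the expected report is higher than $a$. The policy therefore learns to fail at $a$, and successive traps prolong this.

Second, failing at the anchor or a trap of the next block earns the same advantage as full success. Passing these steps can only expose a response to the next leak, which earns less. The policy therefore unlearns these steps while it recovers from the current block. This is the relay.

### 3.2 Stalling the Learning Dynamics

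**Theorem 3.2.** *Fix $G\ge2$, $\eta>0$ and $n\ge2$. There is an integer $D=D(G,n)$ such that the following hold for all sufficiently large $H$.*

*(i) There is an unbiased judge with error at most $D$ for which population SGPO from the uniform policy satisfies*
$$T\ \ge\ \operatorname{tow}\Big(\Big\lfloor\frac{n-1}{n+2}H\Big\rfloor-D\Big).$$
*This holds for every strictly increasing $\varphi$, with or without gating. The judge's error is at most $4n+6$ whenever $L>D$.*

*(ii) If the first $n+3$ initial logits are instead suitable constants depending only on $G$ and $n$, the same bound holds for an unbiased judge with error at most $4n+6$ everywhere.*

*Proof.* Take $n_k=n$ for all $k$, and take $K$ as large as possible, so that $K=H/(n+2)-O(1)$. Let $Y$ be a large constant, at least the threshold $y_*(G,n)$ of Lemmas B.5 and B.6.

For (i), choose $m$ by Lemma B.7. That lemma and Lemma B.6 show that block $1$ becomes armed at a level $y_1\ge Y$ before time $T$.

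For (ii), take $m=0$, $z_1=z_2=Y$ and $z_3=\dots=z_{n+3}=-Y$. Block $1$ is armed at level $y_1=Y$ at time zero, and its leak has error at most $2n+4$.

Suppose block $k<K$ is armed at level $y=y_k\ge Y$. Lemma B.5 gives $\lambda\ge E_n(0.9y)$. Hence
$$y'^2\ge E_{n-1}(0.9y)\ge16\,E_{n-1}(y/4)^2 .$$
The last inequality is immediate for $n=2$. It extends to larger $n$ because $u\ge16v^2$ and $v\ge1$ imply $e^u\ge16e^{2v}$.

In particular, $y'\ge y^2$ and $b\le y^3+n+2\le y'^3$. The hypotheses of Lemma B.6 therefore hold. Block $k+1$ becomes armed, still before time $T$, at level
$$y_{k+1}=y'\ge4E_{n-1}(y_k/4). \tag{4}$$
By induction, $y_k\ge4\operatorname{tow}((n-1)(k-1)+1)$. Applying Lemma B.5 to block $K$ gives $T\ge E_n(0.9y_K)\ge\operatorname{tow}((n-1)K)$. Choosing $D$ large enough proves both claims. ∎

With $n=2$, part (ii) obtains a tower of height $H/4-O(1)$ from a judge that is never off by more than $14$ steps. The next theorem shows that severe slowdown survives sampling.

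**Theorem 3.3.** *Fix $G\ge2$, $\eta>0$ and an integer $r\ge1$. There is $D=D(G,r)$ such that, for all sufficiently large $H$, some unbiased judge with error at most $D$ has the following property. Sampled SGPO from the uniform policy satisfies*
$$\mathbb P\big(T\ge E_r(H)\big)=1-o(1),$$
*uniformly over the batch size and the strictly increasing reward $\varphi$, with or without gating. This remains true if each advantage is multiplied by a group-dependent factor in $[1-H^{-1/2},1]$.*

*Proof.* Take $m$ as in Theorem 3.2(i) with $n=2$. Set $n_1=\dots=n_{K-1}=2$ and $n_K=n^*$. Below we choose a constant $n^*$ and a number $K$ that tends to infinity with $H$.

Consider first the population run. As above, it arms each block $k$ at a level $y_k\ge4\operatorname{tow}(k)$. The last use of Lemma B.6 needs $y_K\ge y_*(G,n^*)$, which holds for large $H$.

We also need upper bounds on the levels. Apply Lemma B.4(iv) to an armed block with two traps, using $Z_{a+3}=2\log y_k$ and $Z_{a+2}=Z_{a+1}=2y_k^2$. Since $\lambda\le2y_k^2+2U_a$, we obtain $y_{k+1}\le\exp(y_k^{C})$ for an absolute constant $C\ge2$. Thus $x_k=y_k^{2C}$ satisfies $x_{k+1}\le e^{x_k}$. Lemma B.7 bounds $y_1$ in terms of $G$ alone. Consequently
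$$y_k\le\operatorname{tow}(k+C_1)$$
for an integer $C_1=C_1(G)$ that does not depend on $n^*$, $K$ or $H$.

Define $\Lambda$ by $\operatorname{tow}(\Lambda)\le H<\operatorname{tow}(\Lambda+1)$, and set
$$K=\Lambda-C_1-5,\qquad n^*=r+C_1+6 .$$
By Lemmas B.6 and B.7, the time $t^*$ at which the population run arms block $K$ satisfies
$$\alpha t^*\le X+1+K\exp(2e^{y_K^2})\le E_3(y_K)\le\log\log H .$$

By Lemma B.8(i), with probability $1-o(1)$ the sampled run stays within $\ell_1$-distance $1/2$ of the population run until $t^*$. The population run has $R\le1/4$ throughout, and $\log R$ is $1$-Lipschitz in $\ell_1$. So the sampled run has $R<1/2$ throughout. At $t^*$ it is anchored at $a_K$ with level $y_K/2$, and all trap logits of block $K$ are at most $-y_K/2$.

By Lemma B.8(ii), condition (7) holds from $t^*$ onward with probability $1-o(1)$. Lemma B.5 now gives
$$T\ge E_{n^*}(0.45y_K)\ge\operatorname{tow}(K+n^*)=\operatorname{tow}(\Lambda+1+r)\ge E_r(H).\qquad∎$$

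**Remark 3.4.** For reward (1), a group that is not tied has standard deviation $\Omega(1/H)$. Theorem 3.3 therefore allows a stabilizer of size up to $H^{-2}$ in the denominator of the advantage.

The following elementary bounds identify the cause of the slowdown. We have not optimized them.

**Proposition 3.5.** *Fix $G$, $\eta$ and a bound on the absolute values of the initial logits.*

*(i) GRPO has $T\le e^{O(H)}$ at the population level, and with probability $1-o(1)$ under sampling.*

*(ii) Population SGPO with the exact judge has $T=O(H^{G+2})$.*

*(iii) Fix $\beta,\gamma>0$ and $D$. Use reward (1) in every group, with any unbiased judge of error at most $D$. If rewards are centered but not divided by their standard deviation, the population update has $T=O(H^4)$.*

### 3.3 Discussions

For the judges constructed here, SGPO is behind GRPO when GRPO first reaches success probability $1/2$. Hence the per-iteration comparison of Chen et al. fails for this class of judges. Retuning $\beta$ and $\gamma$ cannot help, because the proofs use only the order of the rewards. At the population level, Proposition 3.5 shows that removing either the noise or the standardization restores polynomial time.

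**Scope.** These are worst-case asymptotic results for a tabular policy. The noise is skewed and depends on the position, and the constants needed for a uniform start are very large. We make no claim about symmetric noise, majority voting, or the judges used in practice. A tower of linear height is proved only for population updates.

## 4 Conclusion

An unbiased judge that locates errors to within a constant number of steps can make SGPO far slower than using no judge. A general acceleration theorem must therefore either control more than the bias and magnitude of the noise, or change the standardization. Two questions remain open: whether sampled SGPO can also need a tower of linear height, and whether population SGPO eventually converges for every judge.

## Appendix A. Related Works

**Slow softmax policy gradients.** Mei et al. (2020) showed that softmax policies escape slowly from suboptimal actions. Shang et al. (2026) showed that mediocre outputs can attract the policy, so that partial credit can slow learning.

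The closest lower bound we know is due to Li et al. (2021). They construct discounted MDPs with $|\mathcal S|$ states and effective horizon $H$ on which exact softmax policy gradient needs $|\mathcal S|^{2^{\Omega(H)}}$ iterations. In their construction, one state unlearns its optimal action while waiting for another state to improve. Lemma B.5 builds on that idea.

In these works, the gradient of the expected reward is itself slow. In our instances with reward (1), that gradient learns in polynomial time. Standardization creates the delays, and the relay compounds them across the chain.

**Process rewards and reward noise.** Mousavi-Hosseini and Erdogdu (2026) show that exact process rewards can remove an exponential dependence on sequence length. Li et al. (2026) prove bias floors for a fixed imperfect process reward model. Rad et al. (2026) study noisy binary verifiers, for which learning occurs when the true positive rate exceeds the false positive rate. Our judges are unbiased, and our final verifier is exact.

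**Group standardization.** Liu et al. (2025) proposed dropping the standard deviation because it reweights prompts by difficulty. Gao et al. (2026) show that group-relative updates change the objective when rewards depend on the group. It is well known that standardizing two rewards keeps only their order, and that pairwise comparisons of random variables can disagree with their means. Our construction starts from these two facts and needs only one prompt with independent rewards.

## Appendix B. Missing Proofs

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $G$. Put $g=G^{-1/2}$. Let $F(s)$ be the expected value of $\hat A_1$ when response $1$ has report $s$ and the other responses are drawn from the policy. Thus $f_j=\mathbb E[F(S)\mid L=j]$.

The first lemma collects the properties of standardization that we use.

**Lemma B.1.** *With or without gating:*

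*(i) $|\hat A_1|\le1$, so $|d_j|\le2$. Also, $\hat A_1$ is nondecreasing in $S_1$.*

*(ii) If all other reports equal $a\le H$, then $\hat A_1=\operatorname{sign}(S_1-a)$.*

*(iii) If $s<s'\le H$ and $\mathbb P(S\notin\{s,s'\})\le\delta$, then $F(s')-F(s)\ge g-3G\delta$.*

*For GRPO, $f_{H+1}-f_j\ge g$ for all $j\le H$.*

*Proof.* Let $x$ be the first reward minus the mean of the others, and let $v$ be the variance of the others. The group variance is $(G-1)(x^2+Gv)/G^2$, so
$$\hat A_1=\frac{x}{\sqrt{x^2+Gv}},$$
with $0/0=0$. This gives (i) and (ii). Under gating, note in addition that a lone correct response receives the maximal value $1$.

Suppose the rewards take only two values, and rescale them to $0$ and $1$. Then $x^2+Gv\le1+G/4\le G$, so $|\hat A_1|\ge g|x|$. The two possible values of $x$ lie on opposite sides of zero and differ by $1$. Hence the two advantages differ by at least $g$, which proves the claim for GRPO.

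In (iii), the other reports all lie in $\{s,s'\}$ except with probability at most $G\delta$. On that exceptional event the difference is at least $-2$. ∎

Given a starting time $t_0$, define the *clock* of step $j$ by
$$\tau_j(t)=\alpha\sum_{t_0\le s<t}P_j(s).$$
Then $\Delta\tau_{j+1}=p_j\Delta\tau_j$, and (2) reads $\Delta z_j=q_jd_j\Delta\tau_{j+1}$. In a population run, $|\Delta z_j|\le1/4$. Let $h(z)=\operatorname{sign}(z)(e^{|z|}-1)$.

**Lemma B.2.** *Statements (i) and (ii) hold for population runs.*

*(i) $\Delta h(z_j)=\omega\,d_j\Delta\tau_j$ for some $\omega\in[1/6,2]$.*

*(ii) If $z_j(t_0)\ge-Z$ with $Z\ge0$, then $\tau_j\le2e^{Z+2\tau_{j+1}}\tau_{j+1}$. In particular, every clock tends to infinity.*

*(iii) If a sequence $x$ is monotone with steps at most $1/2$, then $\sum e^{x}|\Delta x|$ is within a factor $2$ of the total change of $e^x$.*

*Proof.* Statements (i) and (iii) follow from the mean value theorem. For (i), use $h'(z)=e^{|z|}$ and $p_jq_je^{|z_j|}\in[1/4,1]$.

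For (ii), we have $z_j\ge-Z-2\tau_{j+1}$, so $1/p_j\le2e^{Z+2\tau_{j+1}}$. Now sum $\Delta\tau_j=\Delta\tau_{j+1}/p_j$. Since $\tau_1=\alpha(t-t_0)$ diverges, every clock diverges. ∎

We next determine the direction of the update near an anchor. Put
$$w_j=\mathbb E[\operatorname{sign}(S-a)\mid L=j],\qquad \bar d_j=\mathbb E[w_L\mid L>j]-w_j .$$
Lemma B.1 gives $|f_j-w_j|\le2G\varepsilon$, and therefore
$$|d_j-\bar d_j|\le4G\varepsilon. \tag{5}$$
The following facts are read directly from the definition of the judge.

- **(W1)** $w_a=0$, and $w_j\le-1/3$ for all other $j<b$.
- **(W2)** In block $0$, all seed steps have the same $w_j$. In block $k\ge1$, $w_{a+i}=-i/(2i+1)$ for $0\le i\le n_k$, and $w_{b-1}=-1/3$. So the values $w_j$ with $a<j<b$ differ by at most $1/6$.
- **(W3)** $w_j=1$ for $j\ge b$, except that the leak of block $k+1$, if there is one, has $w_j=1/3$.

Write $J_j=P_b/P_{j+1}$ for $a\le j<b$, so that $J=J_a\le\dots\le J_{b-1}=1$. Let $\delta_n=1/(16n^2)$.

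**Lemma B.3.** *If $\varepsilon\le1/(1000G)$, then:*

*(i) $d_j\ge1/100$ for $j<a$.*

*(ii) $d_a\le-1/100$ if $J\le2/9$, and $d_a\ge1/100$ if $J\ge4/5$.*

*(iii) $d_j\ge1/100$ if $a<j<b$ and $J_j\ge2/9$.*

*(iv) In a block with $n$ traps, $d_{a+i}\le-\delta_n$ for $0\le i<n$, provided $p_{a+i+1}\le\delta_n$ and $4G\varepsilon\le\delta_n$.*

*Proof.* The error in (5) is at most $0.004$. For (i), $\mathbb P(L=a\mid L>j)\ge1-\varepsilon$, so $\bar d_j\ge1/3-\varepsilon$.

For (ii), we have
$$-(1-J)+J/3\le\bar d_a\le-(1-J)/3+J .$$
The right side is at most $-1/27$ when $J\le2/9$. The left side is at least $1/15$ when $J\ge4/5$.

For (iii), $\bar d_j\ge-(1-J_j)/6+2J_j/3\ge1/54$.

For (iv), $w_{a+i}-w_{a+i+1}=1/((2i+1)(2i+3))\ge4\delta_n$. Hence $\bar d_{a+i}\le-4\delta_n+2p_{a+i+1}\le-2\delta_n$. ∎

The next lemma shows that an anchor holds until $t_1$. It also shows that the accumulated error from (5) stays bounded, however long this takes.

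**Lemma B.4.** *There is $y_0=y_0(G)$ such that the following hold for a population run anchored at $a$ with level $y\ge y_0$ at time $t_0$.*

*(i) The run remains anchored at this level as long as $z_a\le-y$. Over that period, $\alpha\sum_t\sum_{j<a}q_j^2\le1/a$.*

*(ii) Within that period, $\alpha\sum_tp_a^2\le1/a$ over any interval on which $d_a$ has constant sign and $|d_a|\ge1/100$.*

*(iii) For $t_0\le t<t_1$, we have $\Delta z_a\le-\Delta\tau_{a+1}/200$. Moreover, $\alpha\sum_{t_0\le t<t_1}\varepsilon^2\le2$.*

*(iv) Suppose $z_j(t_0)\ge-Z_j$ with $Z_j\ge1$ for $a<j<b$. Define $U_{b-1}=0$ and $U_{j-1}=\exp(C'(Z_j+U_j))$, where $C'$ is a suitable constant depending only on $b-a$. Then $t_1<\infty$ and $\tau_{a+1}(t_1)\le U_a$.*

*Proof.* Choose $y_0$ so that $y^6e^{-y}\le1/(1000G)$ for all $y\ge y_0$. While the run is anchored, Lemma B.3(i) gives $\Delta z_j\ge\alpha q_j/200$ for $j<a$. Therefore
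$$\alpha\sum_tq_j^2\le200\sum_te^{-z_j}\Delta z_j\le400e^{-y}\le a^{-2}.$$
This proves (i). Statement (ii) follows in the same way from $|\Delta z_a|\ge\alpha p_a/200$ and $p_a\le e^{z_a}$. Statement (iii) follows from Lemma B.3(ii) and
$$\varepsilon^2\le a\Big(p_a^2+\sum_{j<a}q_j^2\Big). \tag{6}$$

For (iv), let $s_j$ be the first time from $t_0$ onward with $J_j\ge2/9$. Then $t_0=s_{b-1}\le\dots\le s_a=t_1$. We show by backward induction that $s_j<\infty$ and $\tau_{j+1}(s_j)\le U_j$.

Between $s_j$ and $s_{j-1}$, all of $z_j,\dots,z_{b-1}$ increase by Lemma B.3(iii). At $s_j$ we have $z_j\ge-Z_j-2U_j$, and $\Delta z_j\ge\Delta\tau_{j+1}/200$ while $z_j<0$. Once $z_j\ge0$, every $i$ with $j\le i<b$ has $p_i\ge2/9$, and so $h(z_i)\ge-3$. Since $\Delta\tau_i\ge\frac29\Delta\tau_{j+1}$, Lemma B.2(i) gives
$$\Delta h(z_i)\ge\Delta\tau_{j+1}/2700 .$$
A further advance of $\tau_{j+1}$ by $O(b-a)$ would make each of these $q_i$ at most $1/(2(b-a))$, and hence $J_{j-1}\ge1/2$.

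Clocks diverge, so $s_{j-1}$ is finite. Also $\tau_{j+1}(s_{j-1})=O(Z_j+U_j)$, with a constant depending only on $b-a$. Lemma B.2(ii) gives $\tau_j(s_{j-1})\le U_{j-1}$. ∎

In the next two lemmas, $y_*(G,n)\ge y_0$ is a sufficiently large threshold. The first lemma amplifies a delay within one block. It is stated so that it also covers sampled runs.

**Lemma B.5.** *Suppose block $k$ has $n$ traps. At time $t_0$, let the policy be anchored at $a$ with level $y\ge y_*(G,n)$, and let $z_{a+i}\le-y$ for $1\le i\le n$. Suppose that, for all $j$ and all $t\ge t_0$,*
$$\Big|z_j(t)-z_j(t_0)-\sum_{t_0\le s<t}q_jd_j\Delta\tau_{j+1}\Big|\le1+\frac{\delta_n}2\sum_{t_0\le s<t}q_j\Delta\tau_{j+1}. \tag{7}$$
*Then $R\le1/4$ for at least $E_n(0.9y)$ further iterations. A population run satisfies (7) and has $\lambda\ge E_n(0.9y)$.*

*Proof.* Let $\kappa=\delta_n/4$, and let $\sigma$ be the first time with $\tau_{a+n+1}\ge1$. We claim that for $t_0\le t\le\sigma$,
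$$z_j\ge y-1\ \ (j<a),\qquad z_{a+i}\le1-y-\kappa\tau_{a+i+1}\ \ (0\le i<n),\qquad z_{a+n}\le6-y .$$
If these bounds hold before time $t$, then Lemma B.3(i) and (iv) apply before time $t$. Condition (7) then gives the first two bounds at $t$. The third follows from (7), $|d_{a+n}|\le2$ and $\tau_{a+n+1}\le3/2$.

Thus $R\le J<2/9$ through time $\sigma$. If $\sigma=\infty$, the claim about $R$ is proved. This case does not occur in a population run, whose clocks diverge.

Otherwise, the third bound gives $\kappa\tau_{a+n}(\sigma)\ge\kappa e^{y-6}\ge e^{0.9y}$. The second gives
$$e^{\kappa\tau_{a+i+1}}\Delta\tau_{a+i+1}\le e^{1-y}\Delta\tau_{a+i}.$$
By Lemma B.2(iii), $e^{\kappa\tau_{a+i+1}}-1\le2e^{1-y}\kappa\tau_{a+i}$. Hence $\kappa\tau_{a+i}\ge\exp(\kappa\tau_{a+i+1})$ whenever $\kappa\tau_{a+i+1}\ge1$. Iterating yields
$$\sigma-t_0\ge\kappa\tau_{a+1}(\sigma)\ge E_n(0.9y).$$
In a population run, $z_a$ decreases until $t_1>\sigma$. So $\lambda\ge-z_a(\sigma)\ge\kappa\tau_{a+1}(\sigma)$. ∎

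We now prove the relay, which passes a delay to the next block.

**Lemma B.6.** *Suppose block $k+1$ has $n$ traps. Let a population run be anchored at $a=a_k$ with level $y\ge y_0$ at time $t_0$, and define $\lambda$ and $y'$ by (3). Assume*
$$y'\ge\max\{y,y_*(G,n)\},\qquad b\le y'^3,\qquad |z_j(t_0)|\le\log y'\ \ (j\ge b).$$
*Then block $k+1$ is armed at level $y'$ at a time $t_4$ with $\alpha(t_4-t_0)\le e^{2\lambda}$, and $R\le1/4$ on $[t_0,t_4]$.*

*Proof.* Recall that $\lambda=e^{y'^2}$, which is much larger than both $b$ and $y$.

**Step 1: leaving the anchor takes a long time.** Let $t_2$ be the first time from $t_1$ onward with $J\ge4/5$. Let $t_3$ be the first time from $t_1$ onward with $z_a\ge-y-1$. The run is anchored at level $y$ on $[t_0,t_3]$.

On $[t_1,t_3]$, Lemma B.3(iii) makes every $z_j$ with $a<j<b$ increase. As in Lemma B.4,
$$h(z_j(t))\ge\frac{\tau_{a+1}(t)-\tau_{a+1}(t_1)}{2700}-3\qquad(a<j<b). \tag{8}$$
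So $J$ reaches $4/5$ before $\tau_{a+1}$ advances by $Cb$. Since $|\Delta z_a|\le2\Delta\tau_{a+1}$, we have $t_2<t_3$ and
$$-5\lambda/4\le z_a\le-3\lambda/4\qquad\text{on }[t_1,t_2].$$

On $[t_2,t_3)$, Lemma B.3(ii) gives $\Delta\tau_{a+1}/200\le\Delta z_a\le2\Delta\tau_{a+1}$. Hence $t_3<\infty$. Together with Lemma B.4(iii) and $J\ge4/5$, this yields
$$\tau_{a+1}(t_3)-\tau_{a+1}(t_2)\ge\lambda/4,\qquad \tau_b(t_3)\ge\lambda/5,\qquad \tau_{a+1}(t_3)\le C\lambda. \tag{9}$$
By (8), $h(z_j(t_3))\ge c\lambda$ for $a<j<b$. The same holds for $j<a$, by Lemma B.3(i) and $\Delta\tau_j\ge\Delta\tau_{a+1}$. Therefore
$$z_j(t_3)\ge3y'\qquad(j<b,\ j\ne a). \tag{10}$$

On $[t_1,t_2)$ we have $\alpha p_a\le2\Delta\tau_{a+1}$, so $\alpha\sum p_a^2\le Cbe^{-3\lambda/4}\le1/a$ there. Lemma B.4(ii) applies to $[t_0,t_1)$ and to $[t_2,t_3)$. With Lemma B.4(i) and (6), we obtain
$$\alpha\sum_{t_0\le t<t_3}\varepsilon^2\le4. \tag{11}$$

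**Step 2: the next block is unlearned meanwhile.** Let $\ell=b+n+1$ be the next leak. By (W3),
$$q_jP_{j+1}\bar d_j=\begin{cases}-\frac23q_j\mu_\ell,&b\le j<\ell,\\ \frac23p_\ell\mu_\ell,&j=\ell,\\ 0,&j>\ell.\end{cases}$$
For $j\ge b$ we have $P_{j+1}\le\varepsilon$. By (5) and (11), replacing $d_j$ by $\bar d_j$ changes the accumulated increments of $z_j$ by at most $16G$.

Define $B=\log y'+16G$ and
$$M(t)=\frac{2\alpha}3\sum_{t_0\le s<t}\mu_\ell(s),\qquad I_j(t)=\sum_{t_0\le s<t}q_j\Delta M\le M(t).$$
Then, on $[t_0,t_3]$,
$$|z_j+I_j|\le B\ \ (b\le j<\ell),\qquad -B\le z_\ell\le M+B,\qquad |z_j|\le B\ \ (j>\ell). \tag{12}$$

The ratio $\mu_\ell/P_b=p_b\cdots p_{\ell-1}q_\ell$ has $\nu=n+2$ factors. By (12), each is at least $e^{-M-B}/2$. By convexity,
$$\Delta e^{\nu M}\ge\nu e^{\nu M}\Delta M\ge(2e^B)^{-\nu}\Delta\tau_b .$$
Using (9), we get $M(t_3)\ge y'^2/\nu-B-2$.

For $b\le j<\ell$, (12) also gives
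$$\Delta M=(1+e^{z_j})\Delta I_j\le(1+e^{B-I_j})\Delta I_j .$$
Hence $M\le I_j+2e^B$ by Lemma B.2(iii). Since $e^B=e^{16G}y'$,
$$z_j(t_3)\le-y'^2/\nu+2B+2+2e^B\le-3y'\qquad(b\le j<\ell). \tag{13}$$

**Step 3: the policy moves to the next anchor.** Let $t_4=t_3+\lceil e^{2y'}/\alpha\rceil$. On $[t_3,t_4]$, each $h(z_j)$ changes by at most $8e^{2y'}$. So the logits in (10) and (13) keep their signs and have absolute value at least $3y'-1$.

In particular, $p_b\le e^{1-3y'}$. Each $z_j$ with $j\ge\ell$ therefore moves by at most $1$. Since $B+1\le2\log y'$, these logits meet the conditions for block $k+1$ to be armed.

On this interval, both $\mathbb P(L\notin\{a,b\})$ and $\mathbb P(L\ne b\mid L>a)$ are at most $\delta=be^{1-3y'}$. Anchors are reported exactly, so Lemma B.1(iii) gives
$$d_a\ge g-3G\delta-2\delta\ge g/2 .$$
Thus $h(z_a)$ gains at least $ce^{2y'}$ from a value above $-e^{y'+1}$. It follows that $z_a(t_4)\ge y'$.

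By (9), $\tau_b(t_4)\le C\lambda$. Lemma B.2(i) gives $|h(z_j(t_4))|\le C\lambda$ for $j\ge b$, and so $|z_j(t_4)|\le2y'^2$. Block $k+1$ is now armed at level $y'$.

Finally, $P_{a+1}\ge e^{-5\lambda/4}/4$ on $[t_0,t_3]$. So (9) gives
$$\alpha(t_4-t_0)\le C\lambda e^{5\lambda/4}+e^{2y'}+1\le e^{2\lambda}.$$
Throughout $[t_0,t_4]$ we have $R\le\min\{p_a,p_b\}\le1/4$. ∎

The seed starts the relay from the uniform policy.

**Lemma B.7.** *There is $X=X(G)$ such that, for every $Y$, the following holds whenever $m$ is sufficiently large in terms of $G$ and $Y$. The population run from $z=0$ is anchored at $a_0$ with level $y_0$ at time $t_0=\lceil X/\alpha\rceil$, and $R\le1/4$ until then. The resulting stage satisfies*
$$Y\le y'\le C(G,m),\qquad a_1\le y'^3,\qquad |z_j(t_0)|\le\log y'\ \text{ for all }j .$$

*Proof.* Take $X=15e^{y_0}/g$. Since $\sum_jq_jP_{j+1}\le1$, we have $\|z(t)\|_1\le2X+2$ for $t\le t_0$. For large $m$, it follows that
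$$R\le J\le2^{-m}e^{2X+2}\le1/Q .$$

Conditionally on $L>2$, the report therefore equals $1$ except with probability at most $2/Q$. Lemma B.1 and $Q=100G^2$ give
$$F(2)-F(1)\ge0.9g,\qquad \big|\mathbb E[f_L\mid L>2]-F(1)\big|\le0.04g .$$
Hence $d_2\le-0.8g$, so $q_2\ge1/2$. This gives $d_1\ge0.4g$, so $P_2\ge1/2$. By Lemma B.2(i), $z_1(t_0)\ge y_0$ and $z_2(t_0)\le-y_0$.

For a seed step $j$, (W2) gives $q_jP_{j+1}\bar d_j\le2P_b$. Summing over the seed steps and using (5) and $P_3\le\varepsilon$,
$$\Delta\log J\le\sum_{j=3}^{m+2}(\Delta z_j)_+\le2mJ\Delta\tau_3+4G\alpha\varepsilon^2 .$$
Let $J_*=2^{-m}e^{2X+3+8G}$, which is below $2/9$ for large $m$. If $\tau_3(t_1)\le1/(2mJ_*)$, then induction and Lemma B.4(iii) give $J\le J_*$ on $[t_0,t_1]$. This contradicts the definition of $t_1$. Therefore
$$\lambda\ge\frac{\tau_3(t_1)}{200}\ge\frac1{400mJ_*}\ge e^{m/2}.$$
So $y'\ge\sqrt{m/2}$, which gives all the required lower bounds on $y'$ for large $m$. The upper bound follows from Lemma B.4(iv) with $Z_j=2X+2$, since $\lambda\le2X+2+2U_a$. ∎

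The last lemma controls sampling noise.

**Lemma B.8.** *Consider sampled SGPO from $z=0$, with fixed $G$ and $\eta$ and with the factors allowed in Theorem 3.3. Each of the following holds with probability $1-o(1)$.*

*(i) The sampled and population runs are within $\ell_1$-distance $1/2$ whenever $\alpha t\le\log\log H$.*

*(ii) For fixed $n$ and a deterministic $t_0$, condition (7) holds.*

*Proof.* Let $\xi_j(t)$ be the increment of $z_j$ minus its conditional mean. We have $\mathbb E\psi_j^2=q_jP_{j+1}$ and $\mathbb E|\psi_j|=2q_jP_{j+1}$. By Jensen's inequality, for every batch size,
$$|\xi_j|\le2\alpha,\qquad \mathbb E[\xi_j^2\mid\mathcal F_t]\le\alpha^2q_jP_{j+1}.$$
The factors change the conditional mean (2) by at most $2H^{-1/2}\alpha q_jP_{j+1}$.

For (i), write (2) as $\Delta z=\alpha V(z)$, where $V_j=q_j\sum_{k>j}\mu_k(f_k-f_j)$. We have $|\partial_i\log q_j|\le1$, $|\partial_i\log\mu_k|\le1$ and $|\partial_if_k|\le G$. Hence $|\partial_iV_j|\le(2G+4)q_jP_{j+1}$, and $V$ is $(2G+4)$-Lipschitz in $\ell_1$.

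Put $\Theta=\log\log H$. While $\alpha t\le\Theta$, the sampled logits satisfy $|z_j|\le\Theta$, so $P_{j+1}\le\exp(-je^{-\Theta}/2)$. Doob's inequality gives
$$\mathbb E\sum_j\max_{\alpha t\le\Theta}\Big|\sum_{s<t}\xi_j(s)\Big|\le8e^\Theta\sqrt{\alpha\Theta}.$$
By the discrete Gronwall inequality, the expected maximal distance between the two runs is at most
$$\big(8e^\Theta\sqrt{\alpha\Theta}+2\Theta H^{-1/2}\big)e^{(2G+4)\Theta}=o(1).$$
Markov's inequality proves (i).

For (ii), consider any martingale differences with $|\xi|\le2\alpha$ and $\mathbb E[\xi^2\mid\mathcal F_t]\le\alpha v_t$, where $v_t$ is $\mathcal F_t$-measurable. Let $0<\delta\le1/2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, both processes $\exp\big(\frac\delta\alpha(\pm\sum\xi-\delta\sum v)\big)$ are supermartingales. Ville's inequality gives
$$\mathbb P\Big(\exists t:\ \Big|\sum_{s<t}\xi(s)\Big|>1+\delta\sum_{s<t}v_s\Big)\le2e^{-\delta/\alpha}. \tag{14}$$
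Apply this from time $t_0$, with $v=q_j\Delta\tau_{j+1}$ and $\delta=\delta_n/4$. The union bound over $j$ is $o(1)$ because $\alpha=O(1/H)$. Since $2H^{-1/2}\le\delta_n/4$ for large $H$, condition (7) follows. ∎

**Proof of Proposition 3.5.** For (i), Lemma B.1 shows that the mean increment of $z_j$ is at least $g\alpha Rq_j$. The advantage vanishes unless some response in the group is correct. So the second moment of the increment is at most
$$\alpha^2\big(Rq_j^2+(G-1)R\,\mathbb E\psi_j^2\big)\le G\alpha^2Rq_j .$$
Apply (14) with $v=G\alpha Rq_j$ and $\delta=g/(2G)$. With probability $1-o(1)$, and surely in the population run,
$$z_j(t)\ge W_j(t)-C\quad\text{for all }j,t,\qquad W_j(t)=\frac{g\alpha}2\sum_{s<t}Rq_j .$$
Here constants may also depend on the bound on the initial logits.

It follows that $R\ge e^{-CH}$. Also $\Delta W_j\le\alpha e^{C-W_j}$, so $W_j\le\log(1+C\alpha t)$. While $R<1/2$ we have $\sum_jq_j\ge1/2$. Thus, for $t\le T$,
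$$\tfrac g4e^{-CH}\alpha t\le\sum_jW_j(t)\le H\log(1+C\alpha t).$$
This gives $T\le e^{O(H)}$.

For (ii) and (iii), suppose that $d_j\ge0$ always, and that $d_j\ge\rho$ whenever $P_j\ge1/2$ and $q_j\ge1/(2H)$. Once $q_i\le1/(2H)$ for all $i<j$, we have $P_j\ge1/2$. By Lemma B.2(i), $q_j$ then falls to $1/(2H)$ within $O(H/(\alpha\rho))$ iterations. Hence $T=O(H^3/\rho)$.

For the exact judge, Lemma B.1(i) and (ii) give $d_j\ge F(j+1)-F(j)\ge\mu_j^{G-1}$. So we may take $\rho=(4H)^{1-G}$, which proves (ii).

Without standardization,
$$f_k-f_j=\frac{\sqrt{G-1}}G\big(\mathbb E[\varphi(S)\mid L=k]-\mathbb E[\varphi(S)\mid L=j]\big).$$
Unbiasedness and Taylor's theorem give $\mathbb E[\varphi(S)\mid L=j]=\varphi(j)+O(D^2/H^2)$. Consecutive values of (1) differ by $\Omega(1/H)$. So we may take $\rho=\Omega(1/H)$ for large $H$, which proves (iii). ∎
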